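# Sharp Leakage Limits for Dynamic Bayesian Multitaper Filter Banks

Claude

*Autonomous unpublished manuscript*

**Abstract**—State-space multitaper spectrograms, such as the DBMT estimator of Das and Babadi, apply $K$ orthonormal tapers to non-overlapping windows and smooth the coefficients of each taper across windows. The equivalent filters can be arbitrarily long, so one might expect many more of them to fit in a given band. We determine how many do, when the smoothers are fixed linear filters acting on each taper separately. Let $\rho\ge3$ be the time-bandwidth product of one window, with half-bandwidth at most $1/4$. Over all tapers and smoothers, the largest total in-band energy of the normalized filters is $2\rho+\pi^{-1}\log\rho+O(1)$, however many windows are pooled. For $K=2\rho+s\log\rho$ and $\rho\to\infty$, we find the least total leakage up to $o(\log\rho)$ for real and for nonnegative smoothers. With Slepian tapers, no smoother changes its leading term. For complex smoothers there is a sharp threshold at $s=(\log2)/\pi^2$. Below it, three first-order smoothers and new tapers give total leakage $O(1/\log\rho)$. Above it, every design leaks at least a positive multiple of $\log\rho$.

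**Index Terms**—Multitaper analysis, state-space models, spectral leakage, time-frequency concentration, lower bounds

## I. Introduction

The multitaper (MT) method [2] lowers the variance of a spectral estimate by averaging over $K$ orthonormal tapers. Leakage limits the number of useful tapers. A window of $W$ samples holds about $2WB$ tapers whose energy lies in the band $[-B,B]$, and the discrete prolate spheroidal sequences (dpss) are the best choice [3].

The Dynamic Bayesian Multitaper (DBMT) estimator of Das and Babadi [1] passes the eigen-coefficients of each taper through a state-space smoother before squaring them. The estimators of [4], [5] have the same structure. The bias bound in [1] contains the leakage factor $1-K^{-1}\sum_k\lambda_k$, where $\lambda_k$ are the dpss eigenvalues, and the variance bound is proportional to $1/K$. Both factors are those of a single window. Yet the equivalent filters extend over all $N$ windows, and unrestricted filters of that length would offer $2NWB$ degrees of freedom.

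This raises the question of how much of the factor $N$ could be recovered by better tapers, higher-order state dynamics or longer memory. In this paper, we answer it for fixed linear smoothers that act on each taper separately. With $\rho:=WB$ and $B\le1/4$, the gain is additive and logarithmic in $\rho$, and we find its constants.

1. The total in-band energy can exceed the single-window value $2\rho$ by $\pi^{-1}\log\rho+O(1)$, and by no more. For nonnegative smoothers, such as those of DBMT, the constant is $1/(2\pi)$.
2. With dpss tapers and $K=2\rho+(s+o(1))\log\rho$, smoothing does not change the leading term of the leakage as $\rho\to\infty$. With optimized tapers and real smoothers it does, and we give the optimal trade-off in closed form.
3. Complex smoothers support $2\rho+s\log\rho$ tapers with vanishing total leakage when $s<(\log2)/\pi^2$, and do not when $s>(\log 2)/\pi^2$.

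Section II formulates the problem, and Section III constructs the tapers. The main results are stated in Section IV, and Section V concludes. Longer proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Taper-Wise Filter Banks

Let $u_1,\dots,u_K\in\mathbb C^W$ be orthonormal tapers. Give taper $k$ a *smoother* $h_k\in\ell^2(\mathbb Z)$ of unit norm. We consider the estimate, at window $0$ and frequency $f_0$,

$$
\widehat D(f_0)=\frac1K\sum_{k=1}^K\Big|\sum_{n\in\mathbb Z}\sum_{t=0}^{W-1}\overline{h_{k,n}u_{k,t}}\;e^{-\mathrm i2\pi f_0(nW+t)}\,y_{nW+t}\Big|^2. \tag{1}
$$

A finite record corresponds to finitely supported $h_k$. The equivalent filters $(h_{k,n}u_{k,t})_{n,t}$ are orthonormal. Their frequency responses are $H_k(Wf)U_k(f)$, where $H(\theta)=\sum_nh_ne^{-\mathrm i2\pi\theta n}$ and $U(f)=\sum_tu_te^{-\mathrm i2\pi ft}$.

The *first-order smoothers* are

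$$
h^{\gamma,\theta}_n\propto\gamma^{|n|}e^{\mathrm i2\pi\theta n},\qquad 0\le\gamma<1 .
$$

Up to a gain, the steady-state DBMT smoother with diagonal state covariance is $h^{\gamma,0}$ [1, Sec. V-A]. Replacing its state coefficient $\alpha$ by $\alpha e^{\mathrm i2\pi\theta}$ gives $h^{\gamma,\theta}$. For given Kalman gains, the filters of [4], [5] have nonnegative weights.

### B. Connection to Existing Literature

The sharp theory concerns a single window. Let $T$ be the $W\times W$ prolate matrix with entries $\sin(2\pi B(t-t'))/(\pi(t-t'))$. Its eigenvectors are the dpss, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to $2\rho$. We use the following theorem of Landau and Widom [6]. For fixed $a\in(0,1)$, the number of eigenvalues above $a$ of the kernel $\sin\pi(x-y)/(\pi(x-y))$ on $[-\rho,\rho]$ is

$$
2\rho+\frac1{\pi^2}\log\frac{1-a}{a}\,\log\rho+o(\log\rho). \tag{2}
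$$

Non-asymptotic eigenvalue and leakage bounds are given in [7]–[9]. Abreu and Pereira [10] obtain more orthogonal functions at a fixed accuracy by spreading leakage among them. This does not reduce total leakage, which is our criterion.

The filter bank view of state-space spectrograms comes from [11] and [1]. We know of no earlier optimization of such banks over tapers and smoothers.

Our proofs borrow several tools. Fourier projections with shifted frequencies, and the Hilbert matrices attached to them, arise in Anderson's orthogonality catastrophe. In that setting, Knörr, Otte and Spitzer [12] replace a smooth phase by a jump, as we do in Lemma 1. We also use the smooth folding projections of Coifman and Meyer [13], the geometry of two subspaces [14], Helstrom's argument for discriminating two states [15], and the converse interlacing theorem of Fan and Pall [16].

### C. Problem Formulation

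Define the concentration of a filter and the total leakage of a bank by

$$
\Lambda(u,h):=\int_{-B}^B|H(Wf)|^2|U(f)|^2df,\qquad \ell:=\sum_{k=1}^K\big(1-\Lambda(u_k,h_k)\big).
$$

Suppose that $y$ is zero-mean and stationary, with spectral density $D_0$ within $B$ of $f_0$ and $D_1$ elsewhere. Then the bias of (1) is exactly $(D_1-D_0)\ell/K$. For circular Gaussian white noise of level $D_0$, the variance is exactly $D_0^2/K$. Thus $\ell/K$ and $1/K$ are the counterparts, for stationary input, of the two factors in [1].

Let $\ell_K^+\ge\ell_K^{\mathbb R}\ge\ell_K^{\mathbb C}$ be the infima of $\ell$ over all orthonormal tapers and all nonnegative, real and complex smoothers, respectively.

Put $\tau_t=(t+\frac12)/W$, $\tau=\operatorname{diag}(\tau_t)$ and $\varphi_x=W^{-1/2}(e^{\mathrm i2\pi x\tau_t})_{t=0}^{W-1}$. Since $H$ has period one, the substitution $x=Wf$ gives

$$
\Lambda(u,h)=\int_{-1/2}^{1/2}|H(\theta)|^2\,u^HP_\theta u\,d\theta,\qquad
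P_\theta:=\sum_{m\in\mathbb Z:\ |\theta+m|\le\rho}\varphi_{\theta+m}\varphi_{\theta+m}^H. \tag{3}
$$

For $B<1/2$, the $P_\theta$ are orthogonal projections, periodic in $\theta$, and their average is $T$.

Except in Proposition 1, we assume $\rho\ge3$ and $B\le1/4$. Limits are taken as $\rho\to\infty$ along any such sequence of pairs $(W,B)$. Implied constants never depend on $W$ or $B$. We write $\|\cdot\|_1$ for the trace norm and $X\simeq Y$ for $\|X-Y\|_1=O(1)$.

## III. Construction of the Tapers

### A. Reduction to Two-Dimensional Blocks

Let $M=\lfloor\rho\rfloor-1$ and $L=2M+1=2\rho+O(1)$. Define

$$
Q_\theta:=\sum_{|m|\le M}\varphi_{\theta+m}\varphi_{\theta+m}^H,\qquad Q:=Q_0 .
$$

Then $Q_\theta\preceq P_\theta$ for $|\theta|\le1$.

Let $J$ be time reversal on $\mathbb C^W$. It commutes with $Q$. Put

$$
\omega(x)=\pi(3x^2-2x^3),\quad C=\cos\omega(\tau),\quad S=\sin\omega(\tau),\quad Z=C+SJ.
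$$

Since $\omega(1-x)=\pi-\omega(x)$, we have $JCJ=-C$ and $JSJ=S$. Hence $Z$ is Hermitian and $Z^2=I$. The projections $\chi=(I+Z)/2$ and $\chi^\perp=I-\chi$ smoothly separate the start of the window from its end.

Let $p_1,\dots,p_L$ be an orthonormal eigenbasis of the compression of $\chi$ to $\operatorname{Ran}Q$, with eigenvalues $a_j\in[0,1]$. Set

$$
v_j=\frac{\chi p_j}{\sqrt{a_j}},\qquad w_j=\frac{\chi^\perp p_j}{\sqrt{1-a_j}},\qquad b_j=\sqrt{a_j(1-a_j)},
$$

with $v_j$ or $w_j$ equal to zero when its denominator vanishes. The nonzero $v_j,w_j$ form an orthonormal system. We call $\operatorname{span}(v_j,w_j)$ *block* $j$.

Now let

$$
R_\theta=e^{-\mathrm i\pi\theta Z}=e^{-\mathrm i\pi\theta}(\chi+e^{\mathrm i2\pi\theta}\chi^\perp),\qquad \widetilde Q_\theta=R_\theta QR_\theta^H.
$$

The range of $\widetilde Q_\theta$ has the orthonormal basis

$$
p_j(\theta)=\sqrt{a_j}\,v_j+e^{\mathrm i2\pi\theta}\sqrt{1-a_j}\,w_j .
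$$

Thus $\widetilde Q_\theta=\widetilde T+e^{-\mathrm i2\pi\theta}A+e^{\mathrm i2\pi\theta}A^H$, where

$$
\widetilde T=\chi Q\chi+\chi^\perp Q\chi^\perp,\qquad A=\chi Q\chi^\perp=\sum_jb_jv_jw_j^H .
$$

The nonzero eigenvalues of $\widetilde T$ are the nonzero numbers among the $a_j$ and $1-a_j$.

**Lemma 1.** *Uniformly for $|\theta|\le1/2$, we have $Q_\theta\simeq\widetilde Q_\theta$. Moreover, there is a single matrix $E\succeq0$ with $\operatorname{tr}E=O(1)$ such that $-E\preceq P_\theta-\widetilde Q_\theta\preceq E$ for all $\theta$.*

Averaging over $\theta$ gives $T\simeq\widetilde T$. Define the lag-one autocorrelation

$$
r(h):=\int_{-1/2}^{1/2}|H(\theta)|^2e^{\mathrm i2\pi\theta}d\theta=\sum_nh_{n+1}\overline{h_n},
$$

and put $\widetilde\Lambda(u,r):=u^H(\widetilde T+\bar rA+rA^H)u$. By (3) and Lemma 1, every bank satisfies

$$
\sum_{k=1}^K\big|\Lambda(u_k,h_k)-\widetilde\Lambda(u_k,r(h_k))\big|\le\operatorname{tr}E=O(1). \tag{4}
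$$

Up to a bounded total error, a smoother therefore matters only through $r(h)$. This number lies in the closed unit disc, in $[-1,1]$ and in $[0,1]$ for the three classes, respectively. Since $r(h^{\gamma,\theta})=e^{\mathrm i2\pi\theta}\,2\gamma/(1+\gamma^2)$, first-order smoothers approach all of these values.

**Lemma 2.**

*(a) $\sum_jb_j=\frac1{2\pi}\log\rho+O(1)$, and $\|[Q,\tau]\|_1=O(\log\rho)$.*

*(b) The eigenvalue counts of $T$ and $\widetilde T$ obey (2).*

*(c) For every fixed interval $\mathcal I$ with closure in $(0,1)$,*

$$
\frac{\#\{j:a_j\in\mathcal I\}}{\log\rho}\to\frac1{2\pi^2}\int_{\mathcal I}\frac{da}{a(1-a)}.
$$

### B. Two Tapers from One Block

A block can hold the single taper $p_j$, for which $\widetilde\Lambda(p_j,1)=1$. If $b_j>0$, it can instead hold the two tapers $u_\pm=(v_j\pm w_j)/\sqrt2$, for which

$$
\widetilde\Lambda(u_\pm,r)=\tfrac12\pm b_j\operatorname{Re}r. \tag{5}
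$$

The choices $r=1$ for $u_+$ and $r=-1$ for $u_-$ give a total of $1+2b_j$. The choices $r=1$ and $r=0$ give $1+b_j$.

### C. Three Tapers from Two Blocks

Suppose that two blocks satisfy, for some $x\in(0,1)$,

$$
a_j=\frac{x}{1+x},\qquad a_l=\frac1{2-x}. \tag{6}
$$

For $\theta\in\{0,\pm\frac13\}$ and $z=e^{\mathrm i2\pi\theta}$, define

$$
u_\theta=\frac1{\sqrt3}\Big(z\,w_j+\sqrt x\,v_j+\sqrt{1-x}\,w_l+\bar z\,v_l\Big). \tag{7}
$$

These three vectors are orthonormal, because $u_\theta^Hu_{\theta'}=(\bar zz'+1+z\bar z')/3$. Moreover,

$$
\sqrt3\,u_\theta=\sqrt{1+x}\;p_j(\theta)+\bar z\sqrt{2-x}\;p_l(\theta)\in\operatorname{Ran}\widetilde Q_\theta .
$$

So two matched blocks hold three tapers with no leakage in the block model.

By Lemma 2(c), the two kinds of block in (6) have densities $1/x$ and $1/(1-x)$, in units of $(\log\rho)/(2\pi^2)$. This suggests that the number of matched pairs can reach

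$$
\frac{\log\rho}{2\pi^2}\int_0^1\min\Big(\frac1x,\frac1{1-x}\Big)dx=\frac{\log2}{\pi^2}\log\rho .
$$

Appendix C makes the matching exact and proves that no other design has a larger constant.

## IV. Theoretical Analysis

### A. Common Smoothers and Narrow Bands

We begin with two elementary bounds that need no asymptotics.

**Proposition 1.** *Let $0<B<1/2$. If all tapers share one smoother $h$, then $\sum_k\Lambda(u_k,h)\le\lceil2\rho\rceil$. If $\rho\le1/2$ and the smoothers are arbitrary, then $\sum_k\Lambda(u_k,h_k)\le1+2\pi\rho/\sqrt3$.*

*Proof.* The first bound follows from (3), since $\operatorname{tr}P_\theta\le\lceil2\rho\rceil$ for almost every $\theta$.

For the second, $\Lambda(u,h)\le\max_{|x|\le\rho}|\varphi_x^Hu|^2$. Each $\varphi_x\varphi_x^H$ with $|x|\le\rho$ is dominated by

$$
\varphi_{-\rho}\varphi_{-\rho}^H+\int_{-\rho}^\rho\big(\partial_x(\varphi_x\varphi_x^H)\big)_+dx .
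$$

The derivative has one positive eigenvalue. It equals $2\pi$ times the standard deviation of the $\tau_t$, so it is at most $2\pi/\sqrt{12}$. Taking the trace gives the bound. ∎

For example, take three tapers and 6 s windows, as in the synthetic example of [1], with a common smoother. At most one third of the bank's energy lies within $1/12$ Hz of the target frequency, however narrow the smoother's passband is.

### B. Sharp Limits for Arbitrary Smoothers

**Theorem 1.** *For $\rho\ge3$ and $B\le1/4$, the supremum of $\sum_k\Lambda(u_k,h_k)$ over all $K$, all orthonormal tapers and all complex smoothers is*

$$
2\rho+\frac1\pi\log\rho+O(1).
$$

*The same formula holds for real smoothers. For nonnegative smoothers, it holds with $1/(2\pi)$ in place of $1/\pi$.*

In the next two theorems, $s\in\mathbb R$ is fixed, $B\le1/4$, $\rho\to\infty$ and

$$
K=2\rho+(s+o(1))\log\rho .
$$

Write $s_+=\max(s,0)$ and

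$$
\Psi(s):=\int_0^s\operatorname{sech}(\pi^2x/2)\,dx=\frac2{\pi^2}\arctan\sinh\frac{\pi^2s}2 .
$$

**Theorem 2.** *(a) If the tapers are the first $K$ dpss, then uniformly over all complex smoothers,*

$$
\frac{\ell}{\log\rho}\to\frac1{\pi^2}\log\big(1+e^{\pi^2s}\big).
$$

*(b) If the tapers are optimized, then*

$$
\frac{\ell_K^+}{\log\rho}\to s_+-\tfrac12\Psi(s_+),\qquad
\frac{\ell_K^{\mathbb R}}{\log\rho}\to s_+-\Psi(s_+).
$$

**Theorem 3.** *Let $s_*=(\log2)/\pi^2$.*

*(a) If $s<s_*$, then $\ell_K^{\mathbb C}=O(1/\log\rho)$, with a constant depending on $s$. This bound is achieved using only the smoothers $h^{\gamma,\theta}$ with $\gamma=1-1/\log\rho$ and $\theta\in\{0,\pm\frac13\}$.*

*(b) If $s>s_*$, then*

$$
\liminf\frac{\ell_K^{\mathbb C}}{\log\rho}\ge\frac1{\pi^2}\int_2^{e^{\pi^2s}}\frac{(\sqrt{\kappa/2}-1)^2}{\kappa(1+\kappa)}\,d\kappa>0 .
$$

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

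***Remark 1.*** Theorem 1 also covers unequal gains. Replace $1/K$ in (1) by weights $\nu_k\ge0$ that sum to one. The relative variance for circular Gaussian white noise is then $V=\sum_k\nu_k^2$. Let $1-\varepsilon=\sum_k\nu_k\Lambda(u_k,h_k)$ be the in-band fraction of the energy. Since $\Lambda\le1$, the Cauchy–Schwarz inequality gives

$$
V\ge\frac{(1-\varepsilon)^2}{2\rho+\pi^{-1}\log\rho+O(1)} .
$$

The number of windows does not appear.

***Remark 2.*** The limit in Theorem 2(a) is the leakage of the ordinary MT estimate. The largest choice allowed in [1], $K=\lfloor2\rho\rfloor-1$, corresponds to $s=0$ and leaks about $\pi^{-2}(\log2)\log\rho$ with any smoothers. By part (b), new tapers reduce this to $o(\log\rho)$. Both limits in (b) are positive for $s>0$, so the threshold for real smoothers is $0$. Rotating the state moves it to $s_*$.

***Remark 3.*** The gains are small. The term $s_*\log\rho$ reaches one taper only near $\rho=1.5\times10^6$. The constructions are therefore mainly of value in showing that the lower bounds are sharp.

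***Remark 4.*** Our results describe the frequency response of a bank with fixed parameters. The bias and variance bounds of [1] assume a particular correlation between windows, and we make no claim under that model. Nor do we claim that Expectation-Maximization finds our smoothers. Estimators that smooth power or log-power, including log-DBMT, are not of the form (1).

## V. Concluding Remarks

Smoothing each taper's coefficients across windows lengthens the equivalent filters, but adds only logarithmically many degrees of freedom to a band. We found the sharp constant for the total in-band energy, the asymptotic trade-off for real and nonnegative smoothers, and the leakage threshold for complex smoothers. A gain that grows with the number of windows requires a different structure, such as coupling the tapers, using redundant tapers, or averaging after squaring.

We have not made the $O(1)$ terms explicit. The exact leakage for complex smoothers at and above $s_*$ also remains open, and we do not claim that the integral in Theorem 3(b) is attained.

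## Appendix A: Proofs of Lemmas 1 and 2

We use two elementary estimates.

**(F1)** *If $g\in C^2[0,1]$ has $g(0)=g(1)$ and $g'(0)=g'(1)$, then $\|[Q,g(\tau)]\|_1\le\|g''\|_{L^2}$.*

Indeed, $[Q,e^{\mathrm i2\pi n\tau}]=(Q-Q_n)e^{\mathrm i2\pi n\tau}$ has trace norm at most $2|n|$. The Fourier coefficients of $g''$ are $-4\pi^2n^2\hat g(n)$. Cauchy–Schwarz then gives $\sum_n2|n||\hat g(n)|\le\|g''\|_{L^2}$.

**(F2)** *Let $\psi$ be a fixed function, smooth near a compact interval that contains all the arguments below. Then the kernel $W^{-1}\psi((x-y)/W)$ has trace norm $O(1)$ when $x$ and $y$ range over sets of counting or Lebesgue measure at most $W$.*

To see this, extend $\psi$ to a smooth compactly supported function. Fourier inversion writes the kernel as an integral, with weight $\hat\psi\in L^1$, of rank-one kernels of trace norm at most one.

### A. Proof of Lemma 1

By periodicity, take $|\theta|\le1/2$. Let $\Omega_\theta=e^{\mathrm i2\pi\theta(\tau-1/2)}$, so that $Q_\theta=\Omega_\theta Q\Omega_\theta^H$. Then $G_\theta:=\Omega_\theta^HR_\theta=g_1(\tau)+g_2(\tau)J$, where

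$$
\begin{aligned}
g_1(x)&=e^{-\mathrm i2\pi\theta(x-1/2)}\big(\cos\pi\theta-\mathrm i\sin\pi\theta\,\cos\omega(x)\big),\\
g_2(x)&=-\mathrm i\,e^{-\mathrm i2\pi\theta(x-1/2)}\sin\pi\theta\,\sin\omega(x).
\end{aligned}
$$

At both endpoints $\omega'=0$. Hence, at both endpoints, $g_1=1$, $g_1'=-\mathrm i2\pi\theta$ and $g_2=g_2'=0$.

So (F1) applies to $g_1$, $g_2$ and their $\theta$-derivatives. As $J$ commutes with $Q$, we get $[Q,G_\theta]\simeq0$ and $[Q,\partial_\theta G_\theta]\simeq0$ uniformly. Therefore

$$
F_\theta:=Q_\theta-\widetilde Q_\theta=\Omega_\theta[Q,G_\theta]R_\theta^H
$$

satisfies $F_\theta\simeq0$ and $\partial_\theta F_\theta\simeq0$. This proves the first claim. Since $F_0=0$, we also have

$$
\pm F_\theta\preceq E_1:=\int_{-1/2}^{1/2}|\partial_\vartheta F_\vartheta|\,d\vartheta,\qquad\operatorname{tr}E_1=O(1).
$$

The difference $P_\theta-Q_\theta\succeq0$ consists of terms of (3) with $|m|\in\{M+1,M+2\}$. It is thus dominated by

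$$
E_2:=\sum_{|m|\in\{M+1,M+2\}}\Big(\varphi_m\varphi_m^H+\int_{-1/2}^{1/2}\big|\partial_\vartheta(\varphi_{m+\vartheta}\varphi_{m+\vartheta}^H)\big|\,d\vartheta\Big).
$$

Since $\|\partial_x\varphi_x\|\le2\pi$, its trace is at most $4(1+4\pi)$. Take $E=E_1+E_2$. ∎

### B. Proof of Lemma 2

*Part (a).* We have $[Q,Z]=2(A^H-A)$, so $\|[Q,Z]\|_1=4\sum_jb_j$. Both $\sin\omega(x)$ and $\cos\omega(x)+2x-1$ satisfy (F1). Hence

$$
[Q,Z]\simeq[Q,C]\simeq-2[Q,\tau].
$$

Also $\|[Q,\tau]\|_1=2\|(I-Q)\tau Q\|_1$. It thus suffices to prove

$$
\|(I-Q)\tau Q\|_1=\frac1{2\pi}\log\rho+O(1). \tag{8}
$$

Use the basis $\varphi_m$, with rows $M<m<W-M$ and columns $|m'|\le M$. For $n=m-m'\in[1,W-1]$, summing a geometric series gives

$$
-\mathrm i\,\varphi_m^H\tau\varphi_{m'}=\frac1{2W\sin(\pi n/W)}=\frac1{2\pi n}+\frac1{2\pi(W-n)}+\frac{\psi(n/W)}W,
$$

with $\psi$ smooth near $[0,1]$. The last term contributes $O(1)$ by (F2).

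With $j=m-M-1$ and $l=M-m'$, the matrix $1/n$ is the Hilbert matrix

$$
\frac1{j+l+1}=\int_0^1x^jx^l\,dx .
$$

Outside the corner $j,l<M$, it splits into two rectangular pieces. In each piece, one index is at least $M$ and the other takes at most $L$ values. Each piece therefore has trace norm at most

$$
\sqrt L\int_0^1\frac{x^M}{\sqrt{1-x}}\,dx\le\sqrt{\pi L/M}=O(1).
$$

The corner is positive semidefinite. Its trace norm is its trace, $\sum_{j<M}(2j+1)^{-1}=\frac12\log\rho+O(1)$.

The matrix $1/(W-n)$ is treated in the same way, with $j=W-M-1-m$ and $l=M+m'$. The two corners occupy disjoint columns. They also occupy disjoint rows, since $4M<W$. Their trace norms add, which proves (8).

*Part (b).* We have $T=\int_{-\rho}^\rho\varphi_x\varphi_x^Hdx$. Its nonzero eigenvalues are those of the kernel $\varphi_x^H\varphi_y$ on $[-\rho,\rho]$. This kernel is unitarily equivalent to

$$
\frac{\sin\pi(x-y)}{W\sin(\pi(x-y)/W)}=\frac{\sin\pi(x-y)}{\pi(x-y)}+\frac{\sin\pi(x-y)}W\,\psi_0\Big(\frac{x-y}W\Big),
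$$

where $\psi_0(t)=1/\sin\pi t-1/(\pi t)$. Here $|x-y|/W\le1/2$. Writing the sine as two exponentials, (F2) shows that the last term has trace norm $O(1)$.

By Lidskii's inequality [17], the ordered eigenvalues of $T$, $\widetilde T$ and the sinc kernel are within $O(1)$ of each other in $\ell^1$. For fixed $\delta>0$, only $O(1/\delta)$ of them can differ by more than $\delta$. Apply (2) at $a\pm\delta$ and let $\delta\to0$.

*Part (c).* Let $\phi$ be continuous with compact support in $(0,1)$. Part (b) gives

$$
\frac1{\log\rho}\sum_j\big(\phi(a_j)+\phi(1-a_j)\big)\to\frac1{\pi^2}\int_0^1\frac{\phi(a)\,da}{a(1-a)}.
$$

It remains to show that $\sum_j(\phi(a_j)-\phi(1-a_j))=o(\log\rho)$.

The function $(\phi(a)-\phi(1-a))/(a(1-a))$ is a uniform limit of odd polynomials in $2a-1$. By (a), $\sum_jb_j^2=O(\log\rho)$. So it suffices to show that, for each fixed odd $q$,

$$
\sum_j4b_j^2(2a_j-1)^q=-\operatorname{tr}\big([Q,Z]^2(QZQ)^q\big)=O(1).
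$$

The equality here holds block by block.

Put $X=[Q,C]$, so that $X\simeq[Q,Z]$. By (F1), $[Q,S]\simeq0$ and $[Q,CS]\simeq0$. Hence $XS=[Q,CS]-C[Q,S]\simeq0$.

Expand $X^2(Q(C+SJ)Q)^q$. In each term that contains $S$, move the leftmost $S$ to the left until it meets $X$. Each step costs $O(1)$ in trace norm, and the resulting term is $\simeq0$. The trace of $[Q,Z]^2(QZQ)^q$ therefore equals $\operatorname{tr}(X^2(QCQ)^q)+O(1)$.

Conjugation by $J$ fixes $Q$ and negates $C$. For odd $q$, the last trace equals its own negative and so vanishes. ∎

## Appendix B: Proofs of Theorems 1 and 2

Order the blocks so that $b_1\ge b_2\ge\cdots$, and set $b_j=0$ for $j>L$. We first solve the block model exactly for real $r$.

**Proposition 2.** *Let $K=L+d\le W$. If $d\ge0$, the maximum of $\sum_k\widetilde\Lambda(u_k,r_k)$ over orthonormal tapers and $r_k\in[-1,1]$ is $L+2\sum_{j\le d}b_j$. Over $r_k\in[0,1]$, it is $L+\sum_{j\le d}b_j$. If $d\le0$, both maxima equal $K$.*

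*Proof.* For $d\le0$, use $K$ of the $p_j$ and note that $\widetilde\Lambda\le1$.

For $d>0$, use the pair in (5) in each block $j\le d$ with $b_j>0$, and use $p_j$ in the other blocks. If necessary, complete the system with arbitrary orthonormal vectors. This attains the stated values.

For the upper bound, $\widetilde\Lambda$ is affine in $r$, so we may take $r_k=\pm1$. The corresponding matrices are $Q$ and $Q':=\widetilde Q_{1/2}$. We must show that mutually orthogonal projections $\Pi_0,\Pi_1$ of total rank $K$ satisfy

$$
\operatorname{tr}\Pi_0Q+\operatorname{tr}\Pi_1Q'\le L+2\sum_{j\le d}b_j. \tag{9}
$$

Let $Y_0$ and $Y_1$ project onto $Q(\operatorname{Ran}\Pi_0)$ and $Q'(\operatorname{Ran}\Pi_1)$. Their ranks satisfy $k_0,k_1\le L$ and $d':=k_0+k_1-L\le d$. The left side of (9) equals $\operatorname{tr}\Pi_0Y_0+\operatorname{tr}\Pi_1Y_1$. This is at most $L$ if $d'\le0$.

Suppose $d'>0$. Using $\Pi_1\preceq I-\Pi_0$ as in [15], the left side is at most

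$$
k_1+\operatorname{tr}(Y_0-Y_1)_+=k_1+\sum_{j\le k_0}\sqrt{1-c_j^2}.
$$

Here $c_1\ge c_2\ge\cdots$ are the cosines of the principal angles between the two ranges, padded with zeros [14].

The cross-Gram matrix of the bases $p_j(0)$ and $p_j(\frac12)$ is $\operatorname{diag}(2a_j-1)$. The $c_j$ are the singular values of a $k_0\times k_1$ compression of it. By interlacing, for $j\le d'$, the number $c_j$ is at least the $(L-d'+j)$th largest of the $|2a_l-1|$.

Since $1-(2a_l-1)^2=4b_l^2$, the first $d'$ terms of the sum total at most $2\sum_{j\le d'}b_j$. The other $k_0-d'$ terms are each at most one. This proves (9).

For $r_k\in[0,1]$, we may take $r_k\in\{1,0\}$. The matrices are then $Q$ and $\widetilde T=(Q+Q')/2$, and

$$
\operatorname{tr}\Pi_0Q+\operatorname{tr}\Pi_1\widetilde T=\tfrac12\operatorname{tr}(\Pi_0+\Pi_1)Q+\tfrac12\big(\operatorname{tr}\Pi_0Q+\operatorname{tr}\Pi_1Q'\big).
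$$

The first term is at most $L/2$, and (9) bounds the second. ∎

### A. Proof of Theorem 1

For complex $|r_k|\le1$,

$$
\sum_k\widetilde\Lambda(u_k,r_k)\le\operatorname{tr}\widetilde T+2\sum_k|u_k^HAu_k|\le L+2\|A\|_1=L+2\sum_jb_j .
$$

Proposition 2 with $K=W>2L$ shows that real $r_k$ attain this value. It also shows that the maximum for $r_k\in[0,1]$ is $L+\sum_jb_j$. Now apply (4) and Lemma 2(a). ∎

### B. Proof of Theorem 2

*Part (a).* Let $u_k$ be the dpss. The identity $Q^2=Q$ gives $\widetilde TA+A\widetilde T=A$. Hence

$$
(2\lambda_k-1)\,u_k^HAu_k=u_k^H\big((T-\widetilde T)A+A(T-\widetilde T)\big)u_k .
$$

It follows that $\sum_k|2\lambda_k-1|\,|u_k^HAu_k|=O(1)$. For fixed $\delta\in(0,\frac12)$, Lemma 2(b) then yields

$$
\sum_k|u_k^HAu_k|\le O(1/\delta)+\#\{k:|2\lambda_k-1|<\delta\}\le\big(O(\delta)+o(1)\big)\log\rho .
$$

The sum is therefore $o(\log\rho)$. By (4), uniformly over the smoothers,

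$$
\ell=\sum_{k\le K}(1-\lambda_k)+o(\log\rho).
$$

Let $\tilde n(a)$ count the eigenvalues of $\widetilde T$ above $a$. Since $T\simeq\widetilde T$,

$$
\sum_{k\le K}(1-\lambda_k)=\int_0^1(K-\tilde n(a))_+\,da+O(1).
$$

If neither $a_j$ nor $1-a_j$ exceeds $a$, then $b_j\ge\sqrt{a(1-a)}$. Thus $L-\tilde n(a)\le\sum_jb_j/\sqrt{a(1-a)}$. Lemma 2(a),(b) and dominated convergence give

$$
\frac\ell{\log\rho}\to\int_0^1\Big(s-\frac1{\pi^2}\log\frac{1-a}a\Big)_+da=\frac1{\pi^2}\log(1+e^{\pi^2s}).
$$

*Part (b).* For $x>0$, the inequality $2b_j>\operatorname{sech}(\pi^2x/2)$ is equivalent to $|\log(a_j/(1-a_j))|<\pi^2x$. By Lemma 2(c), it holds for $(x+o(1))\log\rho$ indices.

Hence $2b_{\lceil x\log\rho\rceil}\to\operatorname{sech}(\pi^2x/2)$. By bounded convergence,

$$
2\sum_{j\le K-L}b_j=(\Psi(s_+)+o(1))\log\rho .
$$

Proposition 2 and (4) complete the proof. ∎

## Appendix C: Proof of Theorem 3

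### A. Achievability

Choose $\epsilon\in(0,\frac12)$, an integer $q\ge1$ and $\eta>0$ such that

$$
\frac{\log(2(1-\epsilon))}{\pi^2}-\frac2{\pi^2\epsilon q}-3\eta>s. \tag{10}
$$

This is possible because $s<s_*$.

*Step 1: approximate matching.* Split $[\epsilon,1-\epsilon]$ into $q$ equal intervals. For each interval $\mathcal I$, consider the indices $j$ with $a_j=x/(1+x)$ for some $x\in\mathcal I$. Consider also the indices $l$ with $a_l=1/(2-x)$ for some $x\in\mathcal I$. By Lemma 2(c), their numbers are asymptotic to $(\log\rho)/(2\pi^2)$ times $\int_{\mathcal I}dx/x$ and $\int_{\mathcal I}dx/(1-x)$, respectively.

Form as many disjoint pairs $(j,l)$ as possible within each interval. The total number of pairs is at least

$$
\Big(\frac1{2\pi^2}\int_\epsilon^{1-\epsilon}\min\Big(\frac1x,\frac1{1-x}\Big)dx-o(1)\Big)\log\rho=\Big(\frac{\log(2(1-\epsilon))}{\pi^2}-o(1)\Big)\log\rho .
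$$

*Step 2: exact matching.* In each pair, replace the number $a_l$ by the value that makes (6) exact. Call the resulting list $a'$.

Each changed entry stays within the image of its interval under $x\mapsto1/(2-x)$. So the counting functions of $a$ and $a'$ differ everywhere by at most the largest number $k$ of indices $l$ in one interval, and

$$
k\le\Big(\frac1{2\pi^2\epsilon q}+o(1)\Big)\log\rho .
$$

Delete the $k$ smallest and $k$ largest entries of $a'$. In increasing order, the remaining entries satisfy $a_{(j)}\le a''_{(j)}\le a_{(j+2k)}$.

The Fan–Pall theorem [16] states that every list of length $L-2k$ satisfying these inequalities is the spectrum of a compression to a subspace of codimension $2k$. Apply it to the compression of $\chi$ to $\operatorname{Ran}Q$.

Define $p_j,v_j,w_j$ as in Section III-A, now from an eigenbasis on this subspace. The nonzero $v_j,w_j$ are still orthonormal. We also still have $p_j(\theta)=e^{\mathrm i\pi\theta}R_\theta p_j\in\operatorname{Ran}\widetilde Q_\theta$.

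The deletion destroyed at most $2k$ pairs. Use (7) for each surviving pair, and use $p_j$ with $\theta=0$ for each other block. This gives three mutually orthogonal subspaces $\mathcal V_\theta\subset\operatorname{Ran}\widetilde Q_\theta$, for $\theta\in\{0,\pm\frac13\}$. Their total dimension is at least $L-4k$ plus the number of pairs from Step 1.

*Step 3: removing the model error.* Let $n=\lceil\eta\log\rho\rceil$. Intersect $\mathcal V_\theta$ with the orthogonal complement of the $n$ leading singular vectors of $F_\theta=Q_\theta-\widetilde Q_\theta$. This removes at most $3n$ dimensions in all. By (10), at least $K$ dimensions remain for large $\rho$.

Choose $K$ tapers from orthonormal bases of the three reduced subspaces. Those assigned to $\theta$ satisfy

$$
\sum\|F_\theta u\|^2\le\sum_{j>n}\sigma_j(F_\theta)^2\le\frac{\|F_\theta\|_1^2}n=O(1/\log\rho),
$$

where $\sigma_j$ denotes the $j$th singular value and the last step uses Lemma 1.

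*Step 4: finite memory.* Give these tapers the smoother $h^{\gamma,\theta}$, and integrate (3) over the period $|\vartheta-\theta|\le\frac12$. On that period $Q_\vartheta\preceq P_\vartheta$. Since $\widetilde Q_\theta u=u$,

$$
u^H(I-P_\vartheta)u\le\|(I-Q_\vartheta)u\|^2\le2\|F_\theta u\|^2+2\|(Q_\theta-Q_\vartheta)u\|^2 .
$$

We have $\|\partial_\vartheta Q_\vartheta\|_F=2\pi\|[Q,\tau]\|_F$. By Lemma 2(a), $\|[Q,\tau]\|_F^2\le\|[Q,\tau]\|_1=O(\log\rho)$. Thus

$$
\|Q_\theta-Q_\vartheta\|_F^2=O\big((\vartheta-\theta)^2\log\rho\big).
$$

Finally, $1-\cos2\pi x\ge8x^2$ for $|x|\le\frac12$, so

$$
\int|H(\vartheta)|^2(\vartheta-\theta)^2d\vartheta\le\frac18\Big(1-\frac{2\gamma}{1+\gamma^2}\Big)\le\frac{(1-\gamma)^2}8 .
$$

Summing over the tapers gives

$$
\ell=O(1/\log\rho)+O\big((1-\gamma)^2\log\rho\big).
$$

The choice $\gamma=1-1/\log\rho$ proves part (a). ∎

### B. Lower Bound

We return to the blocks of Section III-A. Given any bank, let $\theta_k$ maximize $u_k^H\widetilde Q_\theta u_k$. Put

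$$
U=[u_1,\dots,u_K],\quad X=\chi U,\quad Y=\chi^\perp U,\quad\Delta=\operatorname{diag}(e^{-\mathrm i2\pi\theta_k}),\quad V=X+Y\Delta .
$$

The $k$th column of $V$ is a unimodular multiple of $R_{\theta_k}^Hu_k$. By (3) and Lemma 1,

$$
\ell\ge\|(I-Q)V\|_F^2-O(1). \tag{11}
$$

Let $\mathcal G_+$ be the spectral subspace of $X^HX$ for eigenvalues at least $\frac12$, and let $\mathcal G_-=\Delta^H\mathcal G_+^\perp$. Their dimensions sum to $K$. Since $X^HX+Y^HY=I$,

$$
\|X\xi\|^2\ge\tfrac12\|\xi\|^2\ \text{ on }\mathcal G_+,\qquad\|Y\Delta\xi\|^2\ge\tfrac12\|\xi\|^2\ \text{ on }\mathcal G_- .
$$

For $0<a_j<1$, the vector $n_j=\sqrt{1-a_j}\,v_j-\sqrt{a_j}\,w_j$ lies in $\ker Q$. Fix $\kappa\ge2$ and put $a=1/(1+\kappa)$. Define two projections:

- $N_+(a)$ projects onto the span of $\operatorname{Ran}\chi\cap\ker Q$ and the $n_j$ with $0<a_j\le a$.
- $N_-(a)$ projects onto the span of $\ker\chi\cap\ker Q$ and the $n_j$ with $1-a\le a_j<1$.

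Write $N_\pm=N_\pm(\frac13)$. Then $N_\pm(a)\preceq N_\pm$ and $N_++N_-\preceq I-Q$.

The space $\operatorname{Ran}\chi$ is the orthogonal sum of $\operatorname{span}\{v_j\}$ and $\operatorname{Ran}\chi\cap\ker Q$. Hence any $x\in\operatorname{Ran}\chi$ that is orthogonal to all $v_j$ with $a_j>a$ satisfies $\|N_+(a)x\|\ge\sqrt{1-a}\,\|x\|$. Every $y\in\ker\chi$ satisfies $\|N_+(a)y\|\le\sqrt a\,\|y\|$.

Apply these bounds with $x=X\xi$ and $y=Y\Delta\xi$. On a subspace of $\mathcal G_+$ of codimension at most $\#\{j:a_j>a\}$, we obtain

$$
\|N_+V\xi\|\ge\sigma(\kappa)\|\xi\|,\qquad\sigma(\kappa):=\sqrt{\frac{1-a}2}-\sqrt a=\frac{\sqrt{\kappa/2}-1}{\sqrt{1+\kappa}} .
$$

Exchanging the roles of $\chi$ and $\chi^\perp$ gives the same bound for $N_-V$. It holds on a subspace of $\mathcal G_-$ of codimension at most $\#\{j:a_j<1-a\}$.

The two codimensions sum to at most $L+m(\kappa)$, where

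$$
m(\kappa):=\#\{j:a<a_j<1-a\}.
$$

By the min-max principle, $N_+V$ and $N_-V$ together have at least $K-L-m(\kappa)$ singular values that are at least $\sigma(\kappa)$. The function $\sigma$ is increasing and $\sigma(2)=0$. Therefore

$$
\|(I-Q)V\|_F^2\ge\|N_+V\|_F^2+\|N_-V\|_F^2\ge\int_2^\infty\big(K-L-m(\kappa)\big)_+\,d\big(\sigma(\kappa)^2\big).
$$

The right side does not depend on the bank. By Lemma 2(c), $m(\kappa)/\log\rho\to\pi^{-2}\log\kappa$. Combining (11) with Fatou's lemma and integrating by parts gives

$$
\liminf\frac{\ell_K^{\mathbb C}}{\log\rho}\ge\int_2^\infty\Big(s-\frac{\log\kappa}{\pi^2}\Big)_+d\big(\sigma(\kappa)^2\big)=\frac1{\pi^2}\int_2^{e^{\pi^2s}}\sigma(\kappa)^2\,\frac{d\kappa}\kappa .
$$

This proves part (b). ∎
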